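# Identifying Integral Regulation in Uniformly Ergodic Systems from One Passive Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a time-series $\{z^k\}_{k=1}^N$ produced by a dynamical system, the Identifying Regulation with Adversarial Surrogates (IRAS) algorithm searches for the function of $z$ that the system regulates. We study this problem for discrete-time, uniformly ergodic systems with unknown nonlinear dynamics, hidden states, and disturbances that need not be small. We call a function regulated if it is the input of an internal integrator. We first show that the stationary output distribution, which is all that IRAS uses, does not determine the regulated function. We then apply the variance ratio of IRAS to tapered time averages. Given exact measurements, a spectral gap, and a sup-norm bound on the dictionary, the resulting algorithm recovers all the regulated functions. The error is $O(1/N)$ if they lie in a fixed dictionary. It is $O(N^{-s/(s+1)})$ if $K$ dictionary functions approximate them to within $O(K^{-s})$, with an extra logarithmic factor when $s\le 1$. Both exponents are optimal under these assumptions. Measurement errors and imperfect integration add a term to the bound that does not vanish with $N$.

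## I. INTRODUCTION

A regulated quantity of a dynamical system is a function of its variables that feedback returns to a set point after a disturbance. The classical example is the error signal of an integral controller. By the internal model principle, robust rejection of constant disturbances requires such an integrator, in engineered as well as in living systems [4]–[7].

In biology the controller is usually hidden, and the goal is to learn what it regulates by observing the system. IRAS [1] was designed for this task. It seeks a function whose variance is small on the data and large on surrogate data. Teichner, Meir and Margaliot [2] analyzed it for a linear first integral observed in Gaussian noise, and gave conditions for local convergence. They proposed two directions for further work: treating nonlinear invariants, and using the theory to improve the algorithm.

A regulated quantity, however, is not a first integral. It moves whenever a disturbance arrives, and it may be the most variable output of the system. The recent work [8] shows that the variance of a perfectly adapting variable can change by orders of magnitude while its mean stays fixed. This gives a consistency check across input levels, but does not identify the variable. The difficulties are thus: (1) small variance is not the signature of regulation; (2) the controller state is not measured; (3) neither the dynamics nor the form of the regulated function is known; and (4) a rich function class admits trivial solutions.

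Here, we address these difficulties for discrete-time, uniformly ergodic systems. There are three main results.

1. *The output distribution does not reveal what is regulated.* Take any probability density function (PDF) $f_z$, and any bounded $g$ such that $g(z)$ has a PDF that is positive on an interval and zero elsewhere. Then some system has output PDF $f_z$ and regulates $g$ and nothing else (Theorem 1). Hence no choice of function class or surrogate makes IRAS correct for all systems.

2. *The time ordering does reveal it.* Under a spectral gap and a sup-norm bound on the dictionary, one generalized eigenvalue problem gives the number of regulated quantities and their span (Theorem 2). The gap is automatic when pairs of outputs have square-integrable densities. With exact measurements, the error is $O(1/N)$ for a fixed dictionary containing these quantities. For approximation order $s$ it is $O(N^{-s/(s+1)})$, up to a logarithmic factor if $s\le1$.

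3. *These exponents cannot be improved*, even when everything about the system is known except the function that the controller senses (Theorem 3).

For a $\beta$-Hölder function of $d$ variables, $s=\beta/d$. The exponent is then $\beta/(\beta+d)$, whereas regression with independent errors has the exponent $\beta/(2\beta+d)$ [15].

Several ingredients are classical. The link between zero long-run variance and coboundaries goes back to Leonov [9] (see also [10, Ch. 17]). Its link to robustness is a form of the internal model principle, and of the fluctuation–response inequality [11]. Tapered windows are due to Welch [14]. For a fixed dictionary, the rate $1/N$ is the super-consistency known from cointegration [12], and our estimator is close to that of Chen and Hurvich [13]. Theorem 1 is a Markovian relative of Kwapień's coboundary theorem [16], and uses the oscillating random walk [17]. To our knowledge, the recovery of a regulated function of unknown form, and its optimal rate, are new.

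We write $A'$ for the transpose of $A$, and $|\cdot|$ for the Euclidean norm. For subspaces $\mathcal U,\mathcal V$ of a Hilbert space with equal finite dimension,
$$\sin\angle(\mathcal U,\mathcal V):=\max\{\operatorname{dist}(h,\mathcal V): h\in\mathcal U,\ \|h\|\le1\}.$$
For two functions, this refers to their spans. Positive constants $c,C$ may change from line to line.

Section II recalls IRAS and describes the modification. Section III contains the model and the main results. Section IV applies them to a control loop with an unknown set-point map, and states the lower bound. Section V concludes. The proofs are in the Appendix.

## II. IRAS ALGORITHM

IRAS is specified by the output PDF $f_z$, a parametric function $g(\cdot;\theta)$, and a surrogate PDF $f_{\bar z}$ [1], [2]. The surrogate is either fixed in advance or derived from $f_z$. For example, shuffling each coordinate separately gives the product of the marginals of $f_z$.

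Each iteration first reweights the surrogate so that the current function has the same distribution under it as under $f_z$. It then picks the $\theta$ that minimizes the variance of $g(\cdot;\theta)$ under $f_z$, divided by its variance under the reweighted surrogate. The iterates therefore depend on the system only through $f_z$.

The modified algorithm, which we call *windowed IRAS*, uses a $K$-dimensional space $\mathcal F$ of functions modulo constants (the dictionary), and an integer $M\ge2$.

**Step 1.** Split the series into $M$ windows of length $B:=\lfloor N/M\rfloor\ge2$. Let $a_j:=\sqrt{2/B}\,\sin(\pi j/B)$, so that $\sum_{j=1}^B a_j^2=1$. For $h\in\mathcal F$, compute
$$Y_m(h):=\sum_{j=1}^B a_j\,h(z^{(m-1)B+j}),\qquad m=1,\dots,M,$$
and
$$T(h):=\frac1{M-1}\sum_{m=1}^M\big(Y_m(h)-\bar Y(h)\big)^2,\qquad V(h):=\frac1{N-1}\sum_{k=1}^N\big(h(z^k)-\bar h\big)^2,$$
where bars denote sample means.

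**Step 2.** Solve the generalized eigenvalue problem for the Rayleigh quotient $T(h)/V(h)$ on $\mathcal F$. Denote the eigenvalues by $\lambda_1\le\dots\le\lambda_K$, and the span of the first $r$ eigenfunctions by $\widehat{\mathcal G}_r$. Set $\lambda_0:=0$ and $\lambda_{K+1}:=\infty$.

**Remark 1.** If the samples are permuted uniformly at random, the expected value of $T(h)$ is exactly $V(h)$. Thus $T/V$ is again a data-to-surrogate variance ratio. Both series consist of the same points, so a function cannot lower the ratio through its values outside the data. This was the trivial solution that required the adversarial step [2, Remark 1].

## III. MAIN RESULTS

### A. The model

Consider the system
$$x^{k+1}=\Phi(x^k,w^k),\qquad z^k=Z(x^k)\in\mathbb R^n. \tag{1}$$
The state and the disturbance take values in standard Borel spaces, the maps $\Phi,Z$ are measurable, and the $w^k$ are i.i.d. with law $\nu$. Only $z^k$ is observed. Let $P$ be the transition kernel of the state. We assume throughout that the system is uniformly ergodic and stationary.

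**Assumption 1.** There are a probability measure $\mu$, a constant $C_0$, and $\rho\in(0,1)$ such that $|P^k(x,A)-\mu(A)|\le C_0\rho^k$ for all $x,A,k$. The initial state has law $\mu$ and is independent of the disturbances.

Let $\mathcal H$ be the space of square-integrable functions of $z$, modulo almost sure (a.s.) constants, with $\|h\|^2:=\operatorname{var}h(z)$. The *long-run variance* of $h\in\mathcal H$ is
$$\Gamma(h):=\lim_{N\to\infty}\frac1N\operatorname{var}\sum_{k=1}^Nh(z^k).$$

A *perturbation* of (1) keeps $\Phi$, $Z$ and the initial law, but draws $w^k$ from a density $q_k$ with respect to $\nu$. This density may depend on the entire past. The perturbation has *size* $\kappa$ if $|q_k-1|\le\kappa$ for all $k$. Perturbations model loads and changes in the plant that enter through the same channels as the disturbance.

**Proposition 1.** *Let $g$ be square-integrable, with stationary mean $g_0$. The following are equivalent.*

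*(a) $\Gamma(g)=0$.*

*(b) The system contains an integrator for $g$: there is $H\in L^2(\mu)$ such that*
$$H(x^{k+1})=H(x^k)+g(z^k)-g_0\quad\text{a.s.}$$

*If $g$ is bounded, they are also equivalent to robust perfect adaptation:*

*(c) For some $\kappa>0$, every perturbation of size $\kappa$ satisfies $N^{-1}\sum_{k=1}^N \mathbb E\,g(z^k)\to g_0$.*

*In that case $\sum_{k=1}^N(g(z^k)-g_0)$ is a.s. bounded by a constant under every perturbation, whatever its size.*

We call such a function *regulated*. The regulated functions form a subspace $\mathcal R\subseteq\mathcal H$. First integrals are constant along the observed trajectory, so they are the zero element of $\mathcal H$.

The next result gives a condition that separates $\mathcal R$ from all other functions, with no restriction to a parametric family.

**Proposition 2.** *Suppose that for every $l\ge1$, the law of $(z^0,z^l)$ has a square-integrable density with respect to the product of its marginals. Then $\dim\mathcal R<\infty$, and there is $\gamma>0$ such that $\Gamma(h)\ge\gamma\|h\|^2$ for all $h\perp\mathcal R$.*

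### B. Analysis

We first show that $\mathcal R$ cannot be read from $f_z$.

**Theorem 1.** *Let $f_z$ be any PDF on $\mathbb R^n$. Let $g$ be a bounded function such that the law of $g(z)$, for $z\sim f_z$, is equivalent to Lebesgue measure on a bounded interval. Then there is a system (1), satisfying Assumption 1 and the hypothesis of Proposition 2, with output PDF $f_z$ and $\mathcal R=\operatorname{span}\{g\}$.*

For example, if $f_z$ is positive on a cube and zero elsewhere, then $g$ may be any non-constant polynomial. IRAS gives the same answer for all of these systems.

**Remark 2.** The same effect occurs in the Gaussian model of [2]. Let the first output coordinate be i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma<1$. Let the second be $(w^k-w^{k-1})/\sqrt2$, with independent standard Gaussians $w^k$. The output PDF is the one studied in [2], where IRAS targets the first coordinate. The integrator acts on the second.

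We now turn to windowed IRAS. The next assumption also allows regulation to be only approximate.

**Assumption 2.** The dictionary $\mathcal F\subset\mathcal H$ and an $r$-dimensional target space $\mathcal G\subset\mathcal H$ satisfy the following, with $\gamma>0$ and $\alpha\le1/2$.

- (i) $|h(z)-\mathbb Eh(z)|\le C_1\sqrt K\,\|h\|$ a.s., for all $h\in\mathcal F$.
- (ii) $\Gamma(g)\le\varepsilon^2\|g\|^2$ and $\operatorname{dist}(g,\mathcal F)\le\alpha\|g\|$, for all $g\in\mathcal G$.
- (iii) $\Gamma(h)\ge\gamma\|h\|^2$, for all $h\in\mathcal F\cap\mathcal G^\perp$.

The main case is $\mathcal G=\mathcal R$ and $\varepsilon=0$. Proposition 2 then gives a sufficient condition for (iii).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. There is a constant $C$, depending only on $C_0,\rho,C_1,\gamma,r,\eta$, with the following property. Suppose that $B\ge C\log^2N$, and that either*

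*(a) $M\ge CK$ and $B\ge K$, or*

*(b) $M\ge CK\log^2(2K)$.*

*Let $\delta:=\varepsilon+\alpha+1/B$. Then, with probability at least $1-\eta$,*
$$\lambda_r\le C\delta^2,\qquad \lambda_{r+1}\ge 1/C,\qquad \sin\angle(\widehat{\mathcal G}_r,\mathcal G)\le C\delta. \tag{2}$$

In case (a) we may take $M$ proportional to $K$. The statistical error $1/B$ is then of order $K/N$, the square of the usual $\sqrt{K/N}$. Balancing it against $\alpha$ gives the following rates.

**Corollary 1.** *Suppose that the dictionaries below satisfy Assumption 2 with $\mathcal G=\mathcal R$, $\varepsilon=0$, and fixed $C_1,\gamma$. Fix $\eta\in(0,1)$. For suitable $K,M$ and all large $N$, the following hold with probability at least $1-\eta$.*

*(a) For a fixed dictionary containing $\mathcal R$, $\ \sin\angle(\widehat{\mathcal G}_r,\mathcal R)\le C/N$.*

*(b) If for every $K$ there is a dictionary with dimension of order $K$ and $\alpha=O(K^{-s})$, then*
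$$\sin\angle(\widehat{\mathcal G}_r,\mathcal R)\le\begin{cases}C\,N^{-s/(s+1)},&s>1,\\ C\,(N^{-1}\log^2N)^{s/(s+1)},&0<s\le1.\end{cases}$$

*In both cases, exactly $r=\dim\mathcal R$ eigenvalues lie below $1/\log N$.*

The next result replaces Assumption 2 by qualitative conditions on the system.

**Corollary 2.** *Suppose that the hypothesis of Proposition 2 holds, and that $z$ takes values in $[0,1]^n$ with a PDF bounded away from zero. Let $\mathcal F$ consist of the piecewise polynomials of a fixed degree on a uniform grid, and let $r=\dim\mathcal R$. If $K\to\infty$, $K\le N^{1/3}$ and $M=\lceil K\log N\rceil$, then $\sin\angle(\widehat{\mathcal G}_r,\mathcal R)\to0$ in probability. If the regulated functions are $\beta$-Hölder and the degree is $\lfloor\beta\rfloor$, then Corollary 1(b) applies with $s=\beta/n$.*

For a fixed $f_z$ as in Corollary 2, windowed IRAS thus recovers $g$ in each of the systems of Theorem 1.

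**Remark 3.** Suppose that
$$g(z^k)-g_0=H(x^{k+1})-H(x^k)+e(x^k,x^{k+1}),$$
with $H$ and $e$ square-integrable. The covariance bound (4) below gives $\Gamma(g)\le C\operatorname{var}e$. The term $e$ may represent leakage or noise in the integrator, or the error made by sampling a continuous-time integral. It may also represent i.i.d. sensor noise of size $\sigma$, included in the state, which gives $\varepsilon=O(\sigma)$ for a Lipschitz $g$ of unit variance. Provided that the rest of Assumption 2 holds, these effects enter (2) only through $\varepsilon$.

## IV. AN APPLICATION

Consider a concentration $y$ whose set point depends, through an unknown map $\psi$, on measured environmental variables $u\in[0,1]^d$. A hidden controller variable $I$ accumulates the error and represses production:
$$y^k=w^k-I_k,\qquad I_{k+1}=I_k+y^k-\psi(u^k),\qquad z^k=(u^k,y^k). \tag{3}$$
Here $y$ and $I$ are deviations from nominal values. The $u^k$ are i.i.d. uniform. The $w^k$ are i.i.d., independent of the $u^k$, with PDF $p(w)=\cos^2(\pi w/2)$ on $[-1,1]$. The map $\psi$ lies in the unit ball of the Hölder space $C^\beta([0,1]^d)$. Let
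$$g_\psi(z):=y-\psi(u).$$

Since $y^k=\psi(u^{k-1})+w^k-w^{k-1}$, the coordinates of $z^k$ are independent. The coordinate-wise shuffle therefore reproduces $f_z$, and with this surrogate the IRAS ratio equals one for every non-constant function.

For windowed IRAS, let $\mathcal F$ be spanned by $y$ and the piecewise polynomials of degree $\lfloor\beta\rfloor$ in $u$ on a uniform grid.

**Proposition 3.** *System (3) has $\mathcal R=\operatorname{span}\{g_\psi\}$. For large $K$, it satisfies Assumptions 1 and 2 with $\mathcal G=\mathcal R$, $\varepsilon=0$, $\gamma=1$ and $\alpha=O(K^{-\beta/d})$. All the constants are uniform in $\psi$.*

Corollary 1 thus gives the error $O(N^{-\beta/(\beta+d)})$ for $\beta>d$, and the same up to a logarithmic factor for $\beta\le d$. The algorithm does not use the equations (3). The next result shows that knowing them does not improve the exponent.

**Theorem 3.** *For every $d\ge1$ and $\beta>0$ there is $c>0$ such that, for every $N$ and every estimator $\hat g$ based on $z^1,\dots,z^N$,*
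$$\sup_{\psi}\ \Pr\nolimits_\psi\Big(\sin\angle(\hat g,g_\psi)\ge c\,N^{-\beta/(\beta+d)}\Big)\ge c,$$
*where the supremum is over the unit ball of $C^\beta$. There is also a one-parameter linear family of maps $\psi$ on which the same bound holds with the threshold $c/N$.*

Every $s>0$ has the form $\beta/d$, so both exponents in Corollary 1 are optimal.

The proof applies the van Trees argument [18] after conditioning on the data. The unconditional inequality gives only a squared error of order $K/N^2$ for $K$ parameters. However, most of the information in a given trajectory lies in a small, data-dependent subspace. Removing that subspace gives the correct order $K^2/N^2$.

## V. DISCUSSION

For uniformly ergodic systems, integral regulation is equivalent to zero long-run variance. It cannot be inferred from the output distribution. Under Assumption 2 with $\varepsilon=0$, it can be inferred from one passive trajectory, at a rate faster than that of ordinary nonparametric regression. As in the Gaussian analysis of [2], the computation is a generalized Rayleigh quotient problem, but here it is solved only once.

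The results have several limits. Only disturbance channels that actually fluctuate are probed. The term $\varepsilon$ in (2) does not decay with $N$, and the rate-optimal choice of $K$ and $M$ uses $s$ and the constants in the assumptions. Theorem 1 concerns methods that depend only on $f_z$, so it does not cover the dynamic variant of IRAS in [3].

Topics for further research include removing the logarithm for $s\le1$, weakening uniform ergodicity, and treating internal models of periodic signals.

## APPENDIX: PROOFS

We represent elements of $\mathcal H$ by mean-zero functions. The operator $P^k-\mu$ has norm at most $2C_0\rho^k$ on $L^\infty(\mu)$, and at most $2$ on $L^1(\mu)$. By interpolation,
$$\|P^k-\mu\|_{L^2(\mu)\to L^2(\mu)}\le 2\sqrt{C_0}\,\rho^{k/2}. \tag{4}$$
Hence
$$\Gamma(h)=\sum_{l\in\mathbb Z}\operatorname{cov}\big(h(z^0),h(z^{|l|})\big)\le C\|h\|^2,$$
and $\sqrt\Gamma$ is a seminorm.

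For $h\in\mathcal H$, let $U_h:=\sum_{k\ge0}P^k(h\circ Z)$. Then $\|U_h\|_{L^2}\le C\|h\|$ and $\|U_h\|_\infty\le C\|h\|_\infty$. The variables $D_k:=U_h(x^{k+1})-PU_h(x^k)$ are martingale differences. Since $U_h-PU_h=h\circ Z$,
$$h(z^k)=D_k+U_h(x^k)-U_h(x^{k+1}),\qquad \Gamma(h)=\mathbb E D_0^2. \tag{5}$$

*Proof of Prop. 1.* Assume that $g_0=0$. If (a) holds, then (5) gives (b) with $H=-U_g$. If (b) holds, then the partial sums are bounded in $L^2$, which gives (a).

Now let $g$ be bounded, so that $U_g$ is bounded. On a finite horizon, the law of a perturbed trajectory is absolutely continuous with respect to the nominal law. Thus (a) implies that $D_k=0$ a.s. under every perturbation. By (5), $|\sum_{k=1}^N g(z^k)|\le2\sup|U_g|$. This proves (c) and the last claim.

Conversely, suppose that $\Gamma(g)>0$. Define
$$D(x,w):=U_g(\Phi(x,w))-PU_g(x),\qquad v(x):=\int D(x,w)^2\,\nu(dw),$$
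and $D_*:=\sup|D|$. For $\kappa\in(0,1)$, the densities $q_k(w)=1+\kappa D(x^k,w)/D_*$ define a perturbation of size $\kappa$. Under it, $\mathbb E D_k=\kappa\,\mathbb Ev(x^k)/D_*$.

The function $v$ is bounded and $\mu(v)=\Gamma(g)$, so there is $l$ such that $P^lv\ge\Gamma(g)/2$ everywhere. The perturbed kernel dominates $(1-\kappa)P$. Hence $\mathbb Ev(x^k)\ge(1-\kappa)^l\Gamma(g)/2$ for all $k\ge l$. Summing (5) gives $\liminf N^{-1}\sum_{k=1}^N\mathbb Eg(z^k)>0$, so (c) fails. ∎

*Proof of Prop. 2.* The operators $A_lh:=\mathbb E[h(z^l)\mid z^0]$ on $\mathcal H$ are Hilbert–Schmidt, and by (4) their operator norms are summable. Thus $\Gamma$ is the quadratic form of the non-negative operator $\mathrm{Id}+\sum_{l\ge1}(A_l+A_l^*)$, a compact perturbation of the identity. Such an operator has a finite-dimensional kernel, and is bounded below on the orthogonal complement of the kernel. ∎

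*Proof of Thm. 1.* Subtract the mean of $g$, and write the interval as $(-b_1,b_2)$, with $b_1,b_2>0$. Let $Q_+$ and $Q_-$ be the laws of $z\sim f_z$ conditioned on $0<g(z)<b_2$ and on $-b_1<g(z)<0$, respectively.

Consider the relay system with state $(I_k,z^k)$ defined by
$$I_{k+1}=I_k+g(z^k),\qquad z^{k+1}\sim\begin{cases}Q_+,&I_{k+1}<0,\\ Q_-,&I_{k+1}\ge0.\end{cases}$$
It has the form (1) with $\nu=Q_+\otimes Q_-$. Its state space is the invariant set
$$\{-b_1\le I<0,\ 0<g(z)<b_2\}\ \cup\ \{0\le I\le b_2,\ -b_1<g(z)<0\}.$$

*Ergodicity.* The sequence $I_k$ is a Markov chain on $[-b_1,b_2]$ whose transition densities are translates of two fixed PDFs. Every set of sufficiently small Lebesgue measure therefore has transition probability at most $1/2$ from every point. This is Doeblin's condition.

Let $b:=\min(b_1,b_2)/2$. From any point, the chain reaches $(-b,0)$ with positive probability. From any point of $(-b,0)$, it stays there with positive probability, and its next state has an a.e. positive density on $(0,b)$. The chain is thus irreducible and aperiodic. An irreducible aperiodic chain that satisfies Doeblin's condition is uniformly ergodic [10, Ch. 16], and Assumption 1 follows.

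*The output law.* In stationarity, $z^k\sim qQ_++(1-q)Q_-$ for some $q$, and
$$\mathbb Eg(z^k)=\mathbb E(I_{k+1}-I_k)=0.$$
Exactly one $q$ satisfies this equation, and the mixture that equals $f_z$ does satisfy it. So the output PDF is $f_z$. Given $z^0$, the law of $z^l$ is a mixture of $Q_+$ and $Q_-$, which have bounded densities relative to $f_z$. The hypothesis of Proposition 2 therefore holds.

*The law of $I_k$.* Let $t_\pm$ be independent, with the laws of $g$ under $Q_\pm$. The stationary density of $I_k$ is proportional to
$$m(I):=\begin{cases}\Pr(t_-<I),&I<0,\\ \Pr(t_+>I),&I\ge0.\end{cases}$$
Indeed, after one step the density at $I>0$ is
$$\Pr(t_+>I,\ t_++t_-<I)+\Pr(t_++t_->I)=\Pr(t_+>I),$$
and the case $I<0$ is symmetric. Note that $m$ is continuous and positive on $(-b_1,b_2)$.

*The regulated space.* Clearly $g\in\mathcal R$. Let $h\in\mathcal R$. The transition law from $(I,z)$ depends only on $I+g(z)$, so $PU_h(I,z)=G(I+g(z))$ for some $G\in L^2(m)$. In particular, $G$ is locally integrable on $(-b_1,b_2)$. By (5),
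$$0=D_0=h(z^1)+G(I_1+g(z^1))-G(I_1)\quad\text{a.s.} \tag{6}$$
Conditioned on $I_1<0$, the variables $I_1$ and $z^1$ are independent. Hence $G(I+t)-G(I)$ equals a function of $t$ alone for a.e. $(I,t)\in(-b_1,0)\times(0,b_2)$. Applying $\partial_I\partial_t$ in the sense of distributions shows that the second derivative of $G$ vanishes on $(-b_1,b_2)$. So $G$ is affine, and by (6), $h$ is a multiple of $g$. ∎

The next proof uses four published inequalities. In the first two, $\xi_1,\dots,\xi_m$ are i.i.d. vectors of dimension at most $K$, $\Sigma:=\mathbb E\xi_1\xi_1'$, and $\hat\Sigma:=m^{-1}\sum_i\xi_i\xi_i'$. All constants are absolute.

- **(F1)** [19] If $|\xi_1|^2\le R$ a.s., then
$$\Pr\big(\lambda_{\min}(\hat\Sigma)\le\tfrac12\lambda_{\min}(\Sigma)\big)\le Ke^{-cm\lambda_{\min}(\Sigma)/R},$$
$$\Pr\big(\lambda_{\max}(\hat\Sigma)\ge\tfrac32\lambda_{\max}(\Sigma)\big)\le Ke^{-cm\lambda_{\max}(\Sigma)/R}.$$
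- **(F2)** [20] If $\mathbb E(e'\xi_1)^4\le\Lambda^2(e'\Sigma e)^2$ for all vectors $e$, then with probability at least $1-\eta$,
$$\hat\Sigma\succeq\Big(1-C\Lambda\sqrt{(K+\log(2/\eta))/m}\Big)\Sigma.$$
- **(F3)** [21] Real martingale differences $d_j$ satisfy
$$\mathbb E\Big(\sum_j d_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\text{past}]\Big)^2+C\sum_j\mathbb Ed_j^4.$$
- **(F4)** [22] Martingale differences in a Hilbert space, with $|d_j|\le b_j$ for constants $b_j$, satisfy
$$\Pr\Big(\Big|\sum_j d_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_j b_j^2}\Big).$$

*Proof of Thm. 2.* We take the constant in the hypotheses as large as needed. In particular, $K\le M$, so $N/K\ge B$.

*Step 1: the variance of a window.* Extend $a_j$ by zero outside $1\le j\le B$. Since $a_0=a_B=0$, we have $\sum_j(a_{j+1}-a_j)^2\le2\pi^2/B^2$. Therefore
$$0\le1-\sum_ja_ja_{j+l}=\frac12\sum_j(a_{j+l}-a_j)^2\le\frac{\pi^2l^2}{B^2}.$$
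Multiply by $|\operatorname{cov}(h(z^0),h(z^{|l|}))|$, sum over $l$, and use (4). This gives
$$|\operatorname{var}Y_m(h)-\Gamma(h)|\le C\|h\|^2/B^2\qquad\text{for all }h\in\mathcal H. \tag{7}$$

*Step 2: the denominator.* Let $\phi$ be the vector formed by an orthonormal basis of $\mathcal F$. By Assumption 2(i), $|\phi|^2\le C_1^2K$ a.s.

Split $\{1,\dots,N\}$ into the residue classes modulo $L:=\lceil C_2\log N\rceil$. By Assumption 1, the joint law of the states in one class is within $NC_0\rho^L$, in total variation, of an i.i.d. sample from $\mu$. Apply (F1) to each class and average over the classes. The eigenvalues of $N^{-1}\sum_k\phi(z^k)\phi(z^k)'$ then lie in $[1/2,3/2]$, except with probability at most
$$L\big(2Ke^{-cB/L}+NC_0\rho^L\big).$$
This is below $\eta/6$ if we first take $C_2$ large and then use $B\ge C\log^2N$.

By (4), the sample mean satisfies $\mathbb E|\bar\phi|^2\le CK/N\le C/B$. So $|\bar\phi|^2\le1/4$, except with probability $\eta/6$. Thus, with probability at least $1-\eta/3$,
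$$\tfrac14\|h\|^2\le V(h)\le3\|h\|^2\qquad\text{for all }h\in\mathcal F. \tag{8}$$

*Step 3: the unregulated directions.* Let $\mathcal W:=\mathcal F\cap\mathcal G^\perp$. We claim that, with probability at least $1-\eta/3$,
$$T(h)\ge c\|h\|^2\qquad\text{for all }h\in\mathcal W. \tag{9}$$

Let $\phi$ now be formed by an orthonormal basis of $\mathcal W$. Put $M_1:=\lfloor M/4\rfloor$ and
$$\xi_i:=\big(Y_{4i}(\phi)-Y_{4i-2}(\phi)\big)/\sqrt2,\qquad i=1,\dots,M_1.$$
The inequality $(y_1-\bar y)^2+(y_2-\bar y)^2\ge(y_1-y_2)^2/2$ gives
$$T(e'\phi)\ge M^{-1}\sum_i(e'\xi_i)^2.$$

The even-numbered windows are at least $B$ steps apart. Their joint law is therefore within $MC_0\rho^B\le\eta/6$ of the law of independent copies, and we work with these copies. The $\xi_i$ are then i.i.d., and (7) gives $\mathbb E\xi_1\xi_1'\succeq(\gamma/2)\mathrm{Id}$. It remains to show that $M_1^{-1}\sum_i\xi_i\xi_i'\succeq(\gamma/8)\mathrm{Id}$ with probability at least $1-\eta/6$.

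Fix $h\in\mathcal W$ with $\|h\|=1$. By (5) and summation by parts,
$$Y_1(h)=\sum_{j=1}^Ba_jD_j+\sum_{j=1}^B(a_j-a_{j-1})U_h(x^j). \tag{10}$$
Here $|U_h|$ and $|D_j|$ are at most $C\sqrt K$. The second sum is therefore at most $C\sqrt{K/B}$ in absolute value.

In case (a), the second sum is bounded by a constant. Let $v(x):=\mathbb E[D_0^2\mid x^0=x]$. Then $\mathbb Ev=\Gamma(h)\le C$, and $\mathbb Ev^2\le\mathbb ED_0^4\le CK$. Using (4) and $\sum_j a_j^4\le2/B$,
$$\mathbb E\Big(\sum_ja_j^2v(x^j)\Big)^2\le(\mathbb Ev)^2+C\sum_ja_j^4\,\mathbb Ev^2\le C(1+K/B).$$
Also $\sum_ja_j^4\,\mathbb ED_j^4\le CK/B$. Since $B\ge K$, (F3) gives $\mathbb EY_1(h)^4\le C$. So (F2) applies with a constant $\Lambda$, and the claim follows from $M\ge CK$.

In case (b), apply (10) to the vector $\phi$. The bounds stated after (10) hold for every unit combination $e'\phi$, so they hold for the Euclidean norms of the corresponding vectors. By (F4),
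$$\Pr(|\xi_1|>t\sqrt K)\le Ce^{-ct^2}.$$
Let $R:=C_3K\log(2K)$. For $C_3$ large, $\mathbb E[|\xi_1|^2;\,|\xi_1|^2>R]\le\gamma/4$. The truncated vectors $\xi_i\mathbf 1\{|\xi_i|^2\le R\}$ thus have a second-moment matrix of at least $(\gamma/4)\mathrm{Id}$. By (F1), the required bound fails with probability at most $Ke^{-cM_1/R}$. This is below $\eta/6$ when $M\ge CK\log^2(2K)$, which proves (9).

*Step 4: the regulated directions.* Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal F$. Since $\alpha\le1/2$, we have $\|\Pi g\|\ge\|g\|/2$ for $g\in\mathcal G$. Hence $\dim\Pi\mathcal G=r$, and $\mathcal F=\Pi\mathcal G\oplus\mathcal W$ is an orthogonal decomposition.

For $g\in\mathcal G$, we have $\sqrt{\Gamma(\Pi g)}\le(\varepsilon+C\alpha)\|g\|$. Together with (7), this gives
$$\mathbb ET(h)\le2\operatorname{var}Y_1(h)\le C\delta^2\|h\|^2\qquad\text{for }h\in\Pi\mathcal G.$$
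Apply Markov's inequality to the trace of $T$ on $\Pi\mathcal G$. With probability at least $1-\eta/3$,
$$T(h)\le C\delta^2\|h\|^2\qquad\text{for all }h\in\Pi\mathcal G. \tag{11}$$

*Step 5: conclusion.* Suppose that (8), (9) and (11) hold. The Courant–Fischer theorem gives the two eigenvalue bounds in (2).

Take $h\in\widehat{\mathcal G}_r$ with $\|h\|=1$. Then $T(h)\le\lambda_rV(h)\le C\delta^2$. Write $h=h_1+h_2$, with $h_1\in\Pi\mathcal G$ and $h_2\in\mathcal W$. Since $\sqrt T$ is a seminorm,
$$c\|h_2\|\le\sqrt{T(h_2)}\le\sqrt{T(h)}+\sqrt{T(h_1)}\le C\delta.$$
Finally, $\operatorname{dist}(h_1,\mathcal G)\le2\alpha$, so $\operatorname{dist}(h,\mathcal G)\le C\delta$. ∎

*Proof of Cor. 1.* For part (a), let $M$ be a large constant, and use case (a) of Theorem 2 with $\alpha=0$.

For part (b) with $s>1$, take $K\asymp N^{1/(s+1)}$ and $M=\lceil CK\rceil$. Then $B\asymp N^{s/(s+1)}$, which exceeds $K$ for large $N$, so case (a) applies. For $s\le1$, take $K\asymp(N/\log^2N)^{1/(s+1)}$ and $M=\lceil CK\log^2(2K)\rceil$, and use case (b).

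In all cases $C\delta^2<1/\log N<1/C$ for large $N$, which gives the last claim. ∎

*Proof of Cor. 2.* Proposition 2 gives $r<\infty$ and Assumption 2(iii). Assumption 2(i) follows from the equivalence of norms on the polynomials on one cell, and from the lower bound on $f_z$. Continuous functions are dense in $\mathcal H$, and $\mathcal R$ is finite-dimensional, so $\alpha\to0$. With the stated $K$ and $M$, case (a) of Theorem 2 holds for every $\eta$ once $N$ is large, and $1/B\to0$. In the Hölder case, Taylor expansion on each cell gives $\alpha=O(K^{-\beta/n})$. ∎

*Proof of Prop. 3.* Take the state $x^k=(u^k,w^k,I_k)$. Since $I_{k+1}=w^k-\psi(u^k)$, we have $P^2(x,\cdot)=\mu$ for all $x$, which gives Assumption 1. By (3), $g_\psi\in\mathcal R$.

Let $h\in\mathcal R$. The law of $I_k$ has a continuous density that is positive on the open interval $J:=\bigcup_u(-1-\psi(u),\,1-\psi(u))$. As in (6), there is a locally integrable $G$ on $J$ such that
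$$h(u,y)+G(I+y-\psi(u))-G(I)=0$$
for a.e. $(u,y,I)$ with $I\in J$ and $|y+I|<1$. Apply $\partial_I\partial_y$ with $u$ fixed. For a.e. $u$, this shows that $G$ is affine on $(-1-\psi(u),1-\psi(u))$. As $\psi$ is continuous, these intervals cover $J$. So $G$ is affine on $J$, and $h$ is a multiple of $g_\psi$.

Now let $h=ty+\chi(u)\in\mathcal F$. By independence, $\|h\|^2=t^2\operatorname{var}y+\operatorname{var}\chi(u)$, where $|y|\le3$ and $\operatorname{var}y\ge\operatorname{var}w>0$. Assumption 2(i) and the bound on $\alpha$ follow as in the previous proof.

The function $h-tg_\psi$ depends only on $u$, and the $u^k$ are i.i.d. Hence
$$\Gamma(h)=\Gamma(h-tg_\psi)=\|h-tg_\psi\|^2.$$
This is at least $\|h\|^2$ when $h\perp g_\psi$, so $\gamma=1$. ∎

*Proof of Thm. 3.* Let $\chi_0$ be a smooth function with compact support in $(0,1)^d$, such that $\int\chi_0=0$ and $\int\chi_0^2=1$. Divide the unit cube into $K=\ell^d$ equal cubes with lower corners $u_j$, and set $\chi_j(u):=\sqrt K\,\chi_0(\ell(u-u_j))$. These functions are orthonormal and have mean zero.

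Write $\chi=(\chi_1,\dots,\chi_K)'$ and $s=\beta/d$. There is $c_0\in(0,1)$ such that, if $\tau\le c_0K^{-s-1/2}$, then $\psi_\theta:=\theta'\chi$ lies in the unit Hölder ball for all $\theta\in\Theta:=[-\tau,\tau]^K$. Note that $|\theta|\le1$ on $\Theta$. Write $g_\theta$ for $g_{\psi_\theta}$.

*Step 1: reduction to estimating $\theta$.* On $\Omega:=[0,1]^d\times[-\frac12,\frac12]$, the output PDF is bounded below uniformly in $\theta$. Let $\angle_\Omega$ be the angle in $L^2(\Omega)$ modulo constants. The norms of $g_\theta$ in this space and in $\mathcal H$ are bounded above and below. Therefore
$$\sin\angle_\Omega(\hat g,g_\theta)\le C\sin\angle(\hat g,g_\theta),$$
where a sine is taken to be one if $\hat g$ is constant or not square-integrable.

Let $\hat\theta$ minimize $\sin\angle_\Omega(\hat g,g_\vartheta)$ over $\vartheta\in\Theta$. The sine of the angle is a metric on lines, so $\sin\angle_\Omega(g_{\hat\theta},g_\theta)\le C\sin\angle(\hat g,g_\theta)$. For every $t\in\mathbb R$,
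$$\|tg_{\hat\theta}-g_\theta\|_\Omega^2=\frac{(t-1)^2}{12}+|t\hat\theta-\theta|^2\ge\frac{|\hat\theta-\theta|^2}{24}.$$
It follows that
$$|\hat\theta-\theta|\le C\sin\angle(\hat g,g_\theta). \tag{12}$$

*Step 2: the posterior.* Draw the variables $\theta_j/\tau$ independently from the PDF $p$. Add $(u^0,w^0)$ to the data, which can only help the estimator. Let $S_k:=\sum_{i=0}^{k-1}\chi(u^i)$, with $S_0:=0$. Summing (3) gives
$$w^k=w^0+\sum_{i=1}^ky^i-\theta'S_k.$$
The map from $(w^1,\dots,w^N)$ to $(y^1,\dots,y^N)$ has unit Jacobian. The posterior PDF is therefore
$$q(\theta)\ \propto\ \prod_{j=1}^Kp(\theta_j/\tau)\ \prod_{k=1}^Np\Big(w^0+\sum_{i=1}^ky^i-\theta'S_k\Big).$$

This function has compact support and a Lipschitz gradient, so the integral of its Hessian vanishes. Put
$$\iota(w):=-\frac{d^2}{dw^2}\log p(w)=\frac{\pi^2}{2}\sec^2\frac{\pi w}{2},\qquad\text{so that}\quad\int_{-1}^1\iota\,p=\pi^2.$$
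The information matrix of the posterior is then
$$\mathcal J:=\int_{\{q>0\}}\frac{\nabla q\,(\nabla q)'}{q}=-\int_{\{q>0\}}q\,\nabla^2\log q=\mathbb E\Big[\tau^{-2}\operatorname{diag}\big(\iota(\theta_j/\tau)\big)+\sum_{k=1}^N\iota(w^k)S_kS_k'\ \Big|\ \text{data}\Big].$$

*Step 3: removing the informative directions.* Let $b:=\lceil2N/K\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the orthogonal complement of $\{S_{ib}:1\le i\le N/b\}$. There are at most $K/2$ such vectors, so $\operatorname{tr}\Pi\ge K/2$. Also,
$$|\Pi S_k|\le|S_k-S_{b\lfloor k/b\rfloor}|.$$
The right-hand side is independent of $w^k$, and its mean square is at most $K(b-1)\le2N$. Hence
$$\mathbb E\operatorname{tr}(\Pi\mathcal J)\le\pi^2(K\tau^{-2}+2N^2).$$

Both $\Pi$ and $\hat\theta$ are functions of the data. Integration by parts and the Cauchy–Schwarz inequality give
$$\operatorname{tr}\Pi=-\int(\theta-\hat\theta)'\,\Pi\,\nabla q(\theta)\,d\theta\le\Big(\mathbb E\big[|\theta-\hat\theta|^2\mid\text{data}\big]\,\operatorname{tr}(\Pi\mathcal J)\Big)^{1/2}.$$
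Taking expectations and applying Cauchy–Schwarz again yields
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{K^2}{4\pi^2(K\tau^{-2}+2N^2)}. \tag{13}$$

*Step 4: choice of parameters.* For the first claim, take $\ell=\lceil N^{1/(\beta+d)}\rceil$ and $\tau=c_0K^{-s-1/2}$. For the second, take $K=1$ and $\tau=c_0/N$. In both cases $K\tau^{-2}\ge N^2$, so (13) gives
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{K\tau^2}{12\pi^2}.$$
Since $|\hat\theta-\theta|^2\le4K\tau^2$, it follows that $\Pr(|\hat\theta-\theta|\ge c\sqrt K\tau)\ge c$ on average over the prior, and hence for some $\theta\in\Theta$. The quantity $\sqrt K\tau$ is of order $N^{-\beta/(\beta+d)}$ in the first case and $1/N$ in the second. Combining this with (12) completes the proof. ∎
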